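# When Does BinaryConnect Work? A Characterization with Sharp Error Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

BinaryConnect (BC) is the standard way to train quantized networks. General guarantees for it, however, either soften its quantizer or have an error floor that vanishes only on fine grids. We analyze the quantized iterates of BC itself, with a hard quantizer and a uniformly random initialization, at any bit width. The governing quantity is the Rademacher complexity $\omega$ of the set of gradients. We show that (a) for normalized classes of convex losses, one-bit BC asymptotically matches full precision if and only if $\omega\to0$, and otherwise no codebook with a bounded number of bits per weight does; (b) for any architecture and any adaptive sequence of low-complexity gradients, BC simulates a continuous ProxConnect iteration; (c) BC therefore has full-precision convex and nonconvex rates down to an explicit floor; and (d) the worst-case convex floors are $\Theta(\omega^{1/3})$ for Lipschitz losses and $\Theta(\omega^{1/2})$ for smooth ones. The bounds apply to wide linear layers and to losses whose Hessians have low effective rank.

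## 1 Introduction

Networks with one or two bits per weight are cheap to store and to run. They are usually trained with BinaryConnect [1], which evaluates gradients at the rounded weights and accumulates them in continuous ones. The aim, as Dockhorn et al. [2] emphasize, is to find discrete weights that compete with continuous weights. Why BC achieves this, and for which losses, has remained open.

For convex losses, Li et al. [3] bound the averaged *continuous* iterate, up to a floor that in general grows with the grid spacing and the square root of the dimension. Bai et al. [4] show that BC can oscillate forever. Dockhorn et al. embed BC in the ProxConnect (PC) family and derive an inequality valid for every quantizer, but its remainder is controlled only for convex regularizers, which excludes hard rounding. The last-iterate theorem of Jin et al. [5] has the same restriction.

Stronger results are known for particular models: planted two-layer networks [6], river–valley landscapes [7], and a quantized last layer, where the floor is quadratic in the spacing [8]. Closest to our work, Eamaz [9] shows that threshold crossings produce a linear response, uniformly over adaptive updates, in wide three-layer networks with polylogarithmic input dimension. That work also treats quantized activations.

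We give a model-independent answer for quantized weights. Our contributions are as follows.

- In Section 3, we characterize the convex loss classes on which one-bit BC succeeds. They are exactly those on which *some* bounded-rate code succeeds. We also bound the relevant complexity for wide layers and for Hessians of low effective rank.
- In Section 4, we prove an approximate converse to the inclusion BC $\subseteq$ PC. One random initialization smooths the hard quantizer for the whole run, although every gradient depends on that initialization.
- In Section 5, we bound the remainder left open in [2] and obtain rates for the quantized iterates, for convex and nonconvex losses.
- In Section 6, we prove that the convex floors are sharp over all nonincreasing step-size schedules.

## 2 Background

Let $\ell(w)=\mathbf E\,\ell(w,\xi)$ be a loss on $\mathbb R^d$. Let $Q\subset\mathbb R$ consist of finitely many (at least two) equally spaced levels with spacing $\Delta$, and let $\mathsf P$ round each coordinate to the nearest level. Binary weights correspond to $Q=\{\pm1\}$, $\Delta=2$ and $\mathsf P=\operatorname{sign}$. We write $B=(\operatorname{conv}Q)^d$, and $\Pi_K$ for the Euclidean projection onto $K$.

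**BinaryConnect (BC).** Following [2], starred weights are continuous:
$$w_t=\mathsf P(w_t^*),\qquad w_{t+1}^*=w_t^*-\eta g_t,\qquad g_t=\nabla\ell(w_t,\xi_t).\tag{1}$$
The samples $\xi_t$ are fresh and independent, and $g_t$ is an unbiased (sub)gradient. We let $\sigma^2$ bound its conditional variance. We run $T$ steps and put $S=\eta T$ and $u_t=w_t^*-w_0^*$.

**Initialization.** Fix $c\in B$ and draw $w_0^*$ uniformly from $c+[-\Delta/2,\Delta/2]^d$. For binary weights and $c=0$ this is the usual uniform initialization, whose scale can be absorbed into $\eta$. If $c$ is a pretrained model, $w_0$ is its stochastic rounding. No noise is injected afterwards.

**ProxConnect (PC).** PC [2] replaces $\mathsf P$ in (1) by a proximal map. We need only the projection onto the shifted box $B_0=B+w_0-c$:
$$\bar x_t=\Pi_{B_0}(w_0+\bar u_t),\qquad \bar u_{t+1}=\bar u_t-\eta\nabla\ell(\bar x_t,\xi_t),\qquad \bar u_0=0.\tag{2}$$
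This is full-precision dual averaging started at $w_0$. Until it reaches the boundary of $B_0$, it is plain SGD.

## 3 What Makes a Loss Easy to Quantize?

Let $\mathcal G\ne\{0\}$ be a fixed compact, convex, symmetric set. Throughout, we assume that it contains the sample (sub)gradients at all points of
$$\Omega=\{y:\operatorname{dist}(y,B)\le2\Delta\sqrt d\}.$$
Put
$$G=\max_{g\in\mathcal G}\|g\|_2,\qquad G_\infty=\max_{g\in\mathcal G}\|g\|_\infty,\qquad \|z\|_{\mathcal G}=\max_{g\in\mathcal G}\langle g,z\rangle .$$
Thus $\ell$ is 1-Lipschitz on $\Omega$ for the seminorm $\|\cdot\|_{\mathcal G}$. With independent uniform signs $\chi_i$ and independent Bernoulli($p$) variables $b_i$, define the *gradient complexity*
$$\omega_p=\mathbf E\max_{g\in\mathcal G}\sum_{i}\chi_ib_ig_i .\tag{3}$$
It is nondecreasing in $p$. The case $p=1$ is familiar from nonlinear large deviations [10, 11].

We call a problem *normalized* if $Q=\{\pm1\}$, $c=0$ and $G\le d^{-1/2}$. The loss then varies by at most 2 on the cube, and $\omega_1\le1$. Our main qualitative result is the following.

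**Theorem 3.1.** *Let $\mathcal G_d\subset\mathbb R^d$ be normalized gradient sets, with $d\to\infty$. The following are equivalent.*

*(a) $\omega_1(\mathcal G_d)\to0$.*

*(b) There are $\eta_d,T_d$ for which one-bit BC satisfies $\mathbf E\,\ell(w_{T_d-1})-\min_B\ell\to0$, uniformly over convex problems with sample subgradients in $\mathcal G_d$.*

*(c) There are $\nu<\infty$ and codebooks $\mathcal C_d\subset\mathbb R^d$ with $|\mathcal C_d|\le2^{\nu d}$ such that $\min_{\mathcal C_d}\ell\le\min_B\ell+o(1)$, uniformly over convex $(1/d)$-smooth losses with gradients in $\mathcal G_d$.*

Condition (c) permits any fixed bit width, arbitrary vector quantizers and unlimited computation. Whenever such a scheme is asymptotically lossless for the class, so is plain BC with one bit per weight. The implication (c) $\Rightarrow$ (a) has a quantitative form.

**Proposition 3.2.** *In the normalized setting, suppose $\omega_1\ge4/\sqrt d$. If $2^{\nu d}$ balls of $\|\cdot\|_{\mathcal G}$-radius $\rho$ cover $[-1,1]^d$, then $\rho\ge\frac{\omega_1}{4}\,2^{-16(\nu+1)/\omega_1^2}$.*

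All proofs are in Appendix A. We next give two sources of low complexity. The first is a Hessian with few significant eigenvalues, a condition also used to explain zeroth-order fine-tuning [12]. The eigenvectors may vary from point to point, and convexity is not needed.

**Proposition 3.3.** *Let $1\le r\le d$ and $\varrho>0$. Suppose $\ell_1,\dots,\ell_N\in C^2(\mathbb R^d)$ satisfy $\|\nabla\ell_j(0)\|_2\le L\varrho$, and their Hessians everywhere have operator norm at most $L$ and nuclear norm at most $rL$. Then $\mathcal G=\operatorname{conv}\{\pm\nabla\ell_j(x):\|x\|_2\le\varrho,\ j\le N\}$ satisfies, for an absolute constant $C$,*
$$\omega_1\le CL\varrho\Big(\sqrt r\,\log\tfrac{ed}{r}+\sqrt{\log 2N}\Big).$$

For $L=O(1/d)$ and $\varrho=O(\sqrt d)$, this vanishes as soon as $r=o(d)$ and $\log N=o(d)$. The second source is backpropagation itself.

**Example 3.4 (wide linear layers).** Consider a binary layer $h\mapsto Wh/\sqrt n$, with $W\in\{\pm1\}^{n\times n}$, inside any architecture. Its gradient is an average of outer products of backward and forward signals. Suppose their entries are bounded by $1/n$ and by $1$ respectively, which is the feature-learning scale. We may then take
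$$\mathcal G=n^{-3/2}\operatorname{conv}\{ah^\top:a,h\in\{\pm1\}^n\},\qquad \|E\|_{\mathcal G}=\max_{h\in[-1,1]^n}\tfrac1n\big\|Eh/\sqrt n\big\|_1 .$$
The norm is the mean error of the layer's outputs on its worst bounded input. Here $G=n^{-1/2}$ and $G_\infty=n^{-3/2}$. The sub-Gaussian maximal inequality over the $4^n$ pairs $(a,h)$ gives
$$\omega_p\le n^{-3/2}\sqrt{2\log(4^n)\,pn^2}\le2\sqrt p .$$

## 4 PC $\subseteq$ BC, Approximately

Define
$$w(u)=\mathsf P(w_0^*+u),\qquad x(u)=\Pi_{B_0}(w_0+u),$$
$$\Psi(u)=\sum_i\int_0^{u_i}\big[\mathsf P(w^*_{0,i}+s)-w_{0,i}\big]\,ds .$$
The potential $\Psi$ is convex and piecewise linear, with $w(u)-w_0\in\partial\Psi(u)$.

For a *fixed* $u$ we have $\mathbf E\,w(u)=\mathbf E\,x(u)$. This smoothing underlies the analysis of perturbed leaders [13, 14], which needs either fresh noise or gradients independent of the noise. BC has neither, so we need control that is uniform in $u$. Related uniform estimates appear in dithered compressed sensing [15]. We obtain ours by controlling the Lipschitz potential $\Psi$ and then using convexity to pass to its discontinuous derivative.

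From now on, $p=\min\{1,\,8SG_\infty/\Delta\}$.

**Lemma 4.1.** *There is a random variable $\delta\ge0$, depending only on $w_0^*$, with $\mathbf E\,\delta\le4\Delta S\omega_p$ and the following property. Almost surely, for all $u,v\in S\mathcal G$, $g\in2\mathcal G$, $y\in B_0$ and $\eta\le\gamma\le S/2$,*
$$\langle v,w(u)-x(u)\rangle\le\tfrac12\|v\|_2^2+\delta,\tag{4}$$
$$\Psi(u+\eta g)-\Psi(u)-\eta\langle w(u)-w_0,g\rangle\le\eta\big(\gamma\|g\|_2^2+2\delta/\gamma\big),\tag{5}$$
$$\langle u,y-w_0\rangle-\Psi(u)\le\tfrac12\|y-w_0\|_2^2+\delta.\tag{6}$$

At $u=u_t$ and $g=-g_t$, the left side of (5) is exactly the Bregman remainder of [2, Theorem 5.1] for the hard quantizer.

Write $x_t=x(u_t)$ and
$$\varepsilon=3G\sqrt{\Delta S\omega_p}+8\Delta\omega_p .$$

**Theorem 4.2.** *(a) For any $g_0,\dots,g_{T-1}\in\mathcal G$, even if chosen with full knowledge of $w_0^*$,*
$$\mathbf E\max_{t\le T}\|w_t-x_t\|_{\mathcal G}\le\varepsilon .$$

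*(b) If $S\ge2/L$, every $L$-smooth $f$ with $\nabla f(\Omega)\subseteq\mathcal G$ satisfies $\|\nabla f(w_t)-\nabla f(x_t)\|_2^2\le8L^2\delta$ for all $t\le T$.*

*(c) If $S\ge2/L$ and each sample loss is $L$-smooth, then BC (1) and PC (2), run on the same samples, satisfy $\mathbf E\max_{t\le T}\|w_t-\bar x_t\|_{\mathcal G}\le2e^{LS}\varepsilon$.*

By (a) and (b), $x_t$ is a PC run with slightly perturbed gradients, and its loss is close to that of the quantized network. The exponential in (c) comes from comparing two nonconvex trajectories. It does not enter the rates of Section 5.

**Example 4.3.** In Example 3.4, take $S=n\tau$ with $1\le\tau<\sqrt n$, so that the layer's outputs can move by order $\tau$. Then $p\le4\tau/\sqrt n$, $x_t=w_0+u_t$, and
$$\omega_p\le4\tau^{1/2}n^{-1/4},\qquad\varepsilon=O(\tau^{3/4}n^{-1/8}).$$
For $\tau=o(n^{1/6})$, the binary layer therefore acts like the real matrix $w_0+u_t$ on all bounded inputs at once. This holds for any data, any input dimension and any surrounding network, as long as the signal bounds hold. Clipping the continuous weights to $[-1,1]$, as in [1], changes no sign here, because each weight travels a distance less than 1.

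## 5 Convergence of BinaryConnect

**Theorem 5.1.** *Let $\ell$ be convex and $\eta\le\gamma\le S/2$. Let $y\in B_0$, possibly depending on $w_0^*$, satisfy $\mathbf E\|y-w_0\|_2^2\le R^2$. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbf E[\ell(w_t)-\ell(y)]\le\frac{R^2}{2S}+\gamma G^2+\frac{10\Delta S\omega_p}{\gamma}.\tag{7}$$
*The last iterate $w_{T-1}$ obeys the same bound with $(1+\log T)(\gamma G^2+8\Delta S\omega_p/\gamma)$ added. If $\ell$ is also $L$-smooth and $\gamma\le1/(4L)$, then*
$$\frac1T\sum_{t=1}^{T}\mathbf E[\ell(w_t)-\ell(y)]\le\frac{R^2}{2S}+2\gamma\sigma^2+\frac{10\Delta S\omega_p}{\gamma}.\tag{8}$$
*For fixed $z\in B$, all three bounds hold with $\ell(z)+\Delta\omega_1$ in place of $\ell(y)$ and $R=\|z-c\|_2$.*

With $\gamma=\eta$, (7) and (8) are the classical SGD bounds plus the single term $10\Delta T\omega_p$. They average losses, not weights, so they describe a randomly selected quantized iterate. The dimension does not appear.

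The version with $y$ says that BC competes with continuous fine-tuning of the rounded model $w_0$. It remains informative when the rounding bound $\Delta\omega_1$ is large but $\omega_p$ is small.

For nonconvex losses, we measure stationarity by the rescaled PC step
$$\mathsf G_t(g)=\big(x(u_t)-x(u_t-\eta g)\big)/\eta .$$
This equals $g$ on every coordinate where the projection is inactive.

**Theorem 5.2.** *Let $\ell$ be $L$-smooth, $F=\mathbf E\,\ell(w_0)-\inf\ell$, $\eta\le1/L$ and $S\ge2/L$. Then*
$$\frac1T\sum_{t<T}\mathbf E\|\mathsf G_t(\nabla\ell(w_t))\|_2^2\le\frac{8F}{S}+10\sigma^2+256L^2\Delta S\omega_p .\tag{9}$$
*If no weight can saturate, that is, $c+S\mathcal G\subseteq B$, then*
$$\frac1T\sum_{t<T}\mathbf E\|\nabla\ell(w_t)\|_2^2\le\frac{4F}{S}+2L\eta\sigma^2+128L^2\Delta S\omega_p .\tag{10}$$

**Example 5.3.** Train the network $\frac1n\sum_ja_j\tanh((Wh)_j/\sqrt n)$, with fixed $a_j=\pm1$, under the logistic loss on any distribution of inputs $h\in[-1,1]^n$ and labels. The bounds of Example 3.4 hold everywhere, with $L=2/n$, $\sigma^2\le1/n$ and $F=O(1)$. For large $n$, take $S=n^{11/10}$ and $\eta\le n^{9/10}$. Then (10) gives
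$$\frac1T\sum_{t<T}\mathbf E\|\nabla\ell(w_t)\|_2^2=O(n^{-1/10})\,G^2 .$$
The binary network becomes nearly stationary for the *continuous* problem.

## 6 Can the Floors Be Lowered?

Let $\mathcal F_1(\omega)$ be the normalized convex problems with $\omega_1\le\omega$. Let $\mathcal F_2(\omega)$ be those that are also $(1/d)$-smooth with $\sigma^2\le\omega/d$. We allow BC the best horizon and the best deterministic nonincreasing schedule for each problem:
$$\mathcal E(\ell)=\inf_{T,\ \eta_0\ge\eta_1\ge\dots>0}\ \frac{\sum_{t<T}\eta_t\,\mathbf E[\ell(w_t)-\min_B\ell]}{\sum_{t<T}\eta_t}.$$

**Theorem 6.1.** *For $4/\sqrt d\le\omega\le1/64$,*
$$\frac{\omega^{1/3}}{96}\le\sup_{\mathcal F_1(\omega)}\mathcal E\le22\,\omega^{1/3},\qquad\frac{\omega^{1/2}}{96}\le\sup_{\mathcal F_2(\omega)}\mathcal E\le16\,\omega^{1/2}.$$
*The upper bounds use a constant step size and a horizon that depend only on $d$ and $\omega$. The lower bounds hold even relative to the best binary vector.*

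Stochastically rounding a known minimizer costs only $O(\omega)$, so these floors come from the dynamics. Individual weights are known to oscillate [16], and identical flip counts can accompany very different losses [8]. In our construction a weak curvature draws the continuous weights together until they oscillate in phase. Their rounding errors then add up.

The same mechanism makes early stopping necessary. At the end of Appendix A.4 we give a problem in $\mathcal F_1(\omega)$ whose average excess loss is asymptotically at least $1/32$ as $\sum_t\eta_t\to\infty$, however small $\omega$ is.

## 7 Conclusion

A random initialization makes hard rounding behave like a continuous proximal map, provided the gradients have low complexity. For normalized convex classes this condition is necessary for any bounded-rate quantization, and we have determined the resulting floors of BC.

The characterization concerns classes of losses rather than individual ones. The nonconvex results give tracking and stationarity, and (9) does not control saturated coordinates. For deep networks, the signal bounds of Example 3.4 are a hypothesis. Adaptive optimizers, and clipping of the continuous weights over long horizons, remain to be studied.

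## References

1. M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. NeurIPS, 2015.
2. T. Dockhorn, Y. Yu, E. Sari, M. Zolnouri, V. Partovi Nia. Demystifying and generalizing BinaryConnect. NeurIPS, 2021.
3. H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: A deeper understanding. NeurIPS, 2017.
4. Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: Quantized neural networks via proximal operators. ICLR, 2019.
5. L. Jin, J. Ma, Z. Liu, A. Gromov, A. Defazio, L. Xiao. PARQ: Piecewise-affine regularized quantization. arXiv:2503.15748.
6. H. Jeong, J. Xin, P. Yin. Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.
7. H. Li, J. Ma, Y. Cui. Understanding quantization-aware training: Gradients at quantized weights bias to the low-loss basin. arXiv:2606.09012.
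8. A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.
9. A. Eamaz. Threshold kernels: How discrete jumps govern dense low-bit training. arXiv:2612.38260.
10. R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. GAFA, 2018.
11. F. Augeri. A transportation approach to the mean-field approximation. Probab. Theory Relat. Fields, 2021.
12. S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
13. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
14. J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
15. C. Xu, L. Jacques. Quantized compressive sensing with RIP matrices: The benefit of dithering. Information and Inference, 2020.
16. M. Nagel, M. Fournarakis, Y. Bondarenko, T. Blankevoort. Overcoming oscillations in quantization-aware training. ICML, 2022.
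17. R. Latała, K. Oleszkiewicz. Small ball probability estimates in terms of width. Studia Math., 2005.
18. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
19. R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. JMLR, 2003.
20. O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML, 2013.

## A Proofs

Throughout, $Z\sim\mathcal N(0,I_d)$. The Huber function $H$ is given by $H(s)=s^2/2$ for $|s|\le1$ and $H(s)=|s|-1/2$ otherwise.

### A.1 Proofs for Section 3

**Proof of Proposition 3.2.** We use [17, Theorem 2]: if $K$ is symmetric and convex, has inradius $a$, and $\Pr(Z\in K)\le1/2$, then
$$\Pr(Z\in sK)\le(2s)^{a^2/4}\Pr(Z\in K)\qquad\text{for }s\in[0,1].$$

Let $M$ be the median of $\|Z\|_{\mathcal G}$. Jensen's inequality gives $\mathbf E\|Z\|_{\mathcal G}\ge\sqrt{2/\pi}\,\omega_1$. By the Gaussian Poincaré inequality, the standard deviation is at most $G\le\omega_1/4$. A median lies within one standard deviation of the mean, so $M\ge\omega_1/2$.

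The set $K=\{\|z\|_{\mathcal G}\le M\}$ has Gaussian measure $1/2$ and inradius $M/G\ge\omega_1\sqrt d/2$. We may assume $\rho<\omega_1/4$, and then
$$\Pr(\|Z\|_{\mathcal G}\le\rho)\le(4\rho/\omega_1)^{\omega_1^2d/16}.$$
By Anderson's inequality, translating a symmetric convex set does not increase its Gaussian measure. The cube has measure at least $2^{-d}$. Hence $2^{-d}\le2^{\nu d}(4\rho/\omega_1)^{\omega_1^2d/16}$, which rearranges to the claim. ∎

**Proof of Theorem 3.1.** (a) $\Rightarrow$ (b). Put $\omega=\max\{\omega_1,4/\sqrt d\}$, which is eventually at most $1/64$. Take
$$S=d\omega^{-1/3},\qquad\gamma=d\omega^{1/3},\qquad T=\lceil\omega^{-2/3}\rceil,\qquad\eta=S/T.\tag{11}$$
The last-iterate bound of Theorem 5.1, with $R^2\le d$, gives excess loss $O(\omega^{1/3}\log(1/\omega))\to0$.

(b) $\Rightarrow$ (c). Take $\mathcal C_d=\{\pm1\}^d$.

(c) $\Rightarrow$ (a). For $z\in B$, let
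$$\ell_z(w)=\max_{g\in\mathcal G}\ \langle g,w-z\rangle-\tfrac d2\|g\|_2^2 .$$
This loss is convex and $(1/d)$-smooth, has gradients in $\mathcal G$, and has minimum $\ell_z(z)=0$. Scaling the maximizer in $\|w-z\|_{\mathcal G}$ by $s\in[0,1]$ gives
$$\ell_z(w)\ge\max_{s\in[0,1]}\big(s\|w-z\|_{\mathcal G}-s^2/2\big)=H(\|w-z\|_{\mathcal G}).$$
So (c) provides covers of the cube by $2^{\nu d}$ balls whose radii tend to zero. By Proposition 3.2, no subsequence of $\omega_1(\mathcal G_d)$ can stay away from zero. ∎

**Proof of Proposition 3.3.** Fix $f=\ell_j$ and $s>0$, and let $f_s(x)=\mathbf Ef(x+sZ)$. Since $|\operatorname{tr}\nabla^2f|\le rL$, the heat equation gives $|f_s-f|\le s^2rL/2$ everywhere. The function $\phi=f_s-f$ is $2L$-smooth, so
$$\|\nabla\phi\|_2^2\le4L(\phi-\inf\phi)\le4s^2L^2r .$$
Also $\|\nabla^2f\|_F^2\le L^2r$, so the Gaussian Poincaré inequality gives
$$\mathbf E\|\nabla f(x+sZ)-\nabla f_s(x)\|_2^2\le s^2L^2r .$$
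Adding squared bias and variance yields $\mathbf E\|\nabla f(x+sZ)-\nabla f(x)\|_2^2\le5s^2L^2r$.

Put $\lambda^2=10s^2L^2r$, $\mu_x=\mathcal N(x,s^2I)$ and
$$A_x=\{y:\|\nabla f(y)-\nabla f(x)\|_2\le\lambda\}.$$
Markov's inequality gives $\mu_x(A_x)\ge1/2$. We now shift the measure, as in the proof of the dual Sudakov inequality [18]. For $\|x\|_2\le\varrho$, Cauchy–Schwarz gives
$$\tfrac14\le\mu_x(A_x)^2\le\mu_0(A_x)\,e^{\varrho^2/s^2}.$$
Points whose gradients are more than $2\lambda$ apart have disjoint sets $A_x$. A family of such points therefore has at most $4e^{\varrho^2/s^2}$ members.

Hence, for every $\lambda>0$, the set $V=\{\pm\nabla\ell_j(x):\|x\|_2\le\varrho,\ j\le N\}$ has Euclidean covering number
$$\mathcal N(V,2\lambda)\le8N\exp(10rL^2\varrho^2/\lambda^2).$$
It lies in the ball of radius $2L\varrho$. The truncated Dudley bound
$$\omega_1\le C\lambda_0\sqrt d+C\int_{\lambda_0}^{2L\varrho}\sqrt{\log\mathcal N(V,\lambda)}\,d\lambda,$$
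with $\lambda_0=L\varrho\sqrt{r/d}$, completes the proof. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** The quantizer is a constant plus steps of height $\Delta$ at the midpoints of $Q$, which we call thresholds. Averaging each step over an interval of length $\Delta$ gives $\mathbf E\,w(u)=\Pi_B(c+u)$. Thus $\Phi=\mathbf E\Psi$ is convex and 1-smooth, with
$$\nabla\Phi(u)=\Pi_B(c+u)-c=x(u)-w_0,\qquad\Phi(u)=\max_{m\in B-c}\ \langle u,m\rangle-\tfrac12\|m\|_2^2 .\tag{12}$$
The second identity holds because both sides have the same gradient and vanish at 0. Define
$$\delta=\max_{2S\mathcal G}(\Psi-\Phi)+\max_{2S\mathcal G}(\Phi-\Psi).$$

*The mean of $\delta$.* Let $\theta=w_0^*$, and let $\theta'$ be an independent copy with potential $\Psi'$. Then $\Psi(u)-\Psi'(u)=\sum_if_i(u_i)$. The random functions $f_i$ are independent and symmetric, with almost-everywhere derivative
$$f_i'(s)=\big[\mathsf P(\theta_i+s)-\mathsf P(\theta_i'+s)\big]-\big[\mathsf P(\theta_i)-\mathsf P(\theta_i')\big].\tag{13}$$
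Almost surely $|\theta_i-\theta'_i|<\Delta$. Both brackets then lie in $[0,\Delta]$, or both lie in $[-\Delta,0]$. So (13) has magnitude at most $\Delta$ for every $s$.

On $|s|\le2SG_\infty$, (13) vanishes unless $\theta_i$ or $\theta_i'$ is within $2SG_\infty$ of a threshold. This event has probability at most $p$. Enlarging these independent events if necessary, we obtain independent Bernoulli($p$) variables $b_i$ such that $f_i$ is $\Delta b_i$-Lipschitz on this interval.

The contraction principle [19, Theorem 7] states that, for $\lambda_i$-Lipschitz functions $f_i$,
$$\mathbf E_\chi\sup_{u\in K}\sum_i\chi_if_i(u_i)\le\mathbf E_\chi\sup_{u\in K}\sum_i\chi_i\lambda_iu_i .$$
Jensen's inequality, symmetry and contraction give
$$\mathbf E\max_{2S\mathcal G}(\Psi-\Phi)\le\mathbf E\max_{u\in2S\mathcal G}\sum_i\chi_if_i(u_i)\le2\Delta S\omega_p .$$
The same holds for $\Phi-\Psi$, so $\mathbf E\delta\le4\Delta S\omega_p$.

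*The three inequalities.* For $u,v\in S\mathcal G$, both $u$ and $u+v$ lie in $2S\mathcal G$. Hence
$$\begin{aligned}\langle w(u)-w_0,v\rangle&\le\Psi(u+v)-\Psi(u)\le\Phi(u+v)-\Phi(u)+\delta\\&\le\langle x(u)-w_0,v\rangle+\tfrac12\|v\|_2^2+\delta .\end{aligned}\tag{14}$$
This proves (4).

Let $D(v)=\Psi(u+v)-\Psi(u)-\langle w(u)-w_0,v\rangle$. Combining (14) with (4) applied to $-v$ gives $D(v)\le\|v\|_2^2+2\delta$. Since $D$ is convex with $D(0)=0$, we have $D(\eta g)\le(\eta/\gamma)D(\gamma g)$. As $\gamma g\in S\mathcal G$, this proves (5).

Finally, $\Psi(0)=\Phi(0)=0$ implies $\Psi(u)\ge\Phi(u)-\delta$. Taking $m=y-w_0$ in (12) proves (6). ∎

**Proof of Theorem 4.2.** Since $\mathcal G$ is convex and symmetric, $u_t\in S\mathcal G$ for all $t\le T$.

(a) For $0<s\le S$, taking $v\in s\mathcal G$ in (4) gives $\|w_t-x_t\|_{\mathcal G}\le sG^2/2+\delta/s$. Take expectations and choose $s=\min\{S,\sqrt{8\Delta S\omega_p}/G\}$. If the second value is the minimum, the bound is $G\sqrt{8\Delta S\omega_p}$. Otherwise $SG^2\le8\Delta\omega_p$, and the bound is at most $8\Delta\omega_p$.

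(b) Put $e=w_t-x_t$, $a=\nabla f(w_t)-\nabla f(x_t)$ and $h=a/(2L)$. The coordinate $e_i$ is the average of (13) over $\theta_i'$ at $s=u_{t,i}$, so $\|e\|_2\le\Delta\sqrt d$. Also $\|h\|_2\le\|e\|_2/2$, so all points used below lie in $\Omega$.

By smoothness,
$$\Gamma:=[f(w_t+h)-f(w_t)]-[f(x_t+h)-f(x_t)]\ge\langle a,h\rangle-L\|h\|_2^2=\frac{\|a\|_2^2}{4L}.$$
Grouping the four terms the other way gives
$$\Gamma=\int_0^1\langle q_s,e\rangle\,ds,\qquad q_s=\nabla f(x_t+se+h)-\nabla f(x_t+se).$$
Here $\|q_s\|_2\le\|a\|_2/2$ and $q_s/L\in(2/L)\mathcal G\subseteq S\mathcal G$. Applying (4) with $v=q_s/L$ gives $\Gamma\le\|a\|_2^2/(8L)+L\delta$. Thus $\|a\|_2^2\le8L^2\delta$.

(c) Apply (b) to $\ell(\cdot,\xi_t)$. Projections are nonexpansive, so
$$\|u_{t+1}-\bar u_{t+1}\|_2\le(1+\eta L)\|u_t-\bar u_t\|_2+\eta L\sqrt{8\delta}.$$
It follows that $\|x_t-\bar x_t\|_{\mathcal G}\le G(e^{LS}-1)\sqrt{8\delta}$. Since $G\sqrt{8\mathbf E\delta}\le2\varepsilon$, adding (a) proves the claim. ∎

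### A.3 Proofs for Section 5

Write $\zeta_t=g_t-\nabla\ell(w_t)$. It has mean zero given $w_0^*$ and the past.

**Proof of Theorem 5.1.** *Lipschitz losses.* Inequality (5) with $u=u_t$ and $g=-g_t$ gives
$$\eta\langle g_t,w_t-w_0\rangle\le\Psi(u_t)-\Psi(u_{t+1})+\eta(\gamma G^2+2\delta/\gamma).\tag{15}$$
Sum over $t<T$, use $u_T=-\eta\sum_tg_t$, and apply (6):
$$\eta\sum_{t<T}\langle g_t,w_t-y\rangle\le\tfrac12\|y-w_0\|_2^2+\delta+S(\gamma G^2+2\delta/\gamma).$$
Take expectations, use convexity and divide by $S$. Since $1/S+2/\gamma\le5/(2\gamma)$, we obtain (7).

*Last iterate.* We use the suffix argument of [20]. Put $\kappa=\gamma G^2+8\Delta S\omega_p/\gamma$. Summing (15) from $t=s$ gives
$$\eta\sum_{t=s}^{T-1}\langle g_t,w_t-w_s\rangle\le\big[\Psi(u_s)-\Psi(u_T)+\langle w_s-w_0,u_T-u_s\rangle\big]+\eta(T-s)(\gamma G^2+2\delta/\gamma).$$
The bracket is nonpositive by convexity of $\Psi$.

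Let $A_k$ be the mean of $\mathbf E\ell(w_t)$ over $T-k\le t<T$. The display gives $A_{k+1}\le\mathbf E\ell(w_{T-k-1})+\kappa$. Therefore
$$kA_k=(k+1)A_{k+1}-\mathbf E\ell(w_{T-k-1})\le kA_{k+1}+\kappa .$$
Dividing by $k$ and summing yields $A_1\le A_T+\kappa(1+\log T)$.

*Smooth losses.* Put $a=\nabla\ell(w_{t+1})-\nabla\ell(w_t)$ and $q=\nabla\ell(w_{t+1})-g_t=a-\zeta_t\in2\mathcal G$. Convexity and smoothness give
$$\ell(w_{t+1})-\ell(w_t)\le\langle\nabla\ell(w_{t+1}),w_{t+1}-w_t\rangle-\frac{\|a\|_2^2}{2L},$$
$$\ell(w_t)-\ell(y)\le\langle g_t-\zeta_t,w_t-y\rangle .$$
Their sum is
$$\ell(w_{t+1})-\ell(y)\le\langle g_t,w_{t+1}-y\rangle+\langle q,w_{t+1}-w_t\rangle-\langle\zeta_t,w_t-y\rangle-\frac{\|a\|_2^2}{2L}.\tag{16}$$
Bound $\Psi(u_t+\eta q)$ from above by (5), and from below by the subgradient inequality at $u_{t+1}$. This gives
$$\eta\langle g_t,w_{t+1}-w_0\rangle+\eta\langle q,w_{t+1}-w_t\rangle\le\Psi(u_t)-\Psi(u_{t+1})+\eta(\gamma\|q\|_2^2+2\delta/\gamma).$$
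Since $\gamma\le1/(4L)$, we have $\gamma\|q\|_2^2\le\|a\|_2^2/(2L)+2\gamma\|\zeta_t\|_2^2$. Substituting into (16), the terms in $a$ cancel. Summing, applying (6) and taking expectations gives (8).

*Fixed comparators.* Take $y=z+w_0-c$. Then $\ell(y)\le\ell(z)+\|w_0-c\|_{\mathcal G}$. The coordinates of $w_0$ are independent, have means $c_i$, and lie in intervals of length $\Delta$. Symmetrization and contraction give $\mathbf E\|w_0-c\|_{\mathcal G}\le\Delta\omega_1$. ∎

**Proof of Theorem 5.2.** Let $a_t=\nabla\ell(w_t)-\nabla\ell(x_t)$. Theorem 4.2(b) gives $\mathbf E\|a_t\|_2^2\le32L^2\Delta S\omega_p$.

Put $q_t=\mathsf G_t(g_t)$, so that $x_{t+1}=x_t-\eta q_t$. Firm nonexpansiveness of projections gives $\langle g_t,q_t\rangle\ge\|q_t\|_2^2$. By smoothness, $\eta L\le1$ and Young's inequality,
$$\ell(x_{t+1})-\ell(x_t)\le-\eta\langle g_t-\zeta_t-a_t,q_t\rangle+\tfrac\eta2\|q_t\|_2^2\le-\tfrac\eta4\|q_t\|_2^2+\eta\|\zeta_t+a_t\|_2^2 .$$
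Since $x_0=w_0$ and $\mathbf E\langle\zeta_t,a_t\rangle=0$, the average of $\mathbf E\|q_t\|_2^2$ is at most $4F/S+4\sigma^2+128L^2\Delta S\omega_p$. The map $\mathsf G_t$ is 1-Lipschitz, so
$$\|\mathsf G_t(\nabla\ell(w_t))\|_2^2\le2\|q_t\|_2^2+2\|\zeta_t\|_2^2 .$$
This proves (9).

Without saturation, $x_{t+1}=x_t-\eta g_t$. Conditionally on the past,
$$\begin{aligned}\mathbf E\,\ell(x_{t+1})-\ell(x_t)&\le-\eta\langle\nabla\ell(w_t)-a_t,\nabla\ell(w_t)\rangle+\tfrac{L\eta^2}2\big(\|\nabla\ell(w_t)\|_2^2+\sigma^2\big)\\&\le-\tfrac\eta4\|\nabla\ell(w_t)\|_2^2+\eta\|a_t\|_2^2+\tfrac{L\eta^2\sigma^2}2 .\end{aligned}$$
Summing proves (10). ∎

### A.4 Proofs for Section 6

**Proof of Theorem 6.1.** *Upper bounds.* With the parameters (11), inequality (7) gives excess loss at most $21.5\,\omega^{1/3}+2\omega\le22\,\omega^{1/3}$.

For $\mathcal F_2$, take $\gamma=d/4$, $S=d/(8\sqrt\omega)$ and $T=\lceil2/\sqrt\omega\rceil$. Then (8) gives $14\sqrt\omega+2.5\,\omega\le15\sqrt\omega$. Shifting the average to $t=0,\dots,T-1$ costs at most $2/T\le\sqrt\omega$.

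*The instance.* Set
$$(\alpha,\kappa)=\big(\tfrac12\omega^{1/3},\ \omega^{2/3}\big)\ \text{ for }\mathcal F_1,\qquad(\alpha,\kappa)=\big(\tfrac12\omega^{1/2},\ \omega^{1/2}\big)\ \text{ for }\mathcal F_2 .$$
Let $k$ be the least even integer with $k\ge\kappa d$, and put $\beta=\alpha/d$. In both cases,
$$\alpha\le1/8,\qquad\alpha\kappa=\omega/2,\qquad4\alpha^2d\le k\le d/7 .$$
With $m(w)=\frac1k\sum_{i\le k}w_i$ and $\xi$ uniform on $[-8\beta,8\beta]$, define
$$\ell(w,\xi)=\alpha H(m(w))+\beta\sum_{i\le k}H(w_i)+\frac\beta2\sum_{i>k}w_i+\xi\sum_{i\le k}w_i .$$
This loss is convex. Its gradients lie in the set $\mathcal G$ of vectors $s\mathbf 1_{\le k}+\beta z+s'\mathbf 1_{>k}$ with
$$|s|\le\alpha/k+8\beta,\qquad z\in[-1,1]^k\times\{0\},\qquad|s'|\le\beta/2 .$$
Therefore
$$G\le\frac\alpha{\sqrt k}+\beta\sqrt{81k+d/4}\le\frac{1/2+4\alpha}{\sqrt d}\le\frac1{\sqrt d},$$
$$\omega_1\le\frac\alpha{\sqrt k}+8\beta\sqrt k+\frac{\beta\sqrt d}2+\beta k\le\frac2{\sqrt d}+\alpha\kappa\le\omega .$$
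In the second case we also have $L\le\alpha/k+\beta\le1/d$ and $\sigma^2=64\beta^2k/3\le\omega/d$. So each instance belongs to its class.

Since $k$ is even, the excess loss of a binary $w$ over the best binary vector is
$$\tfrac\alpha2m(w)^2+\beta\,\#\{i>k:w_i=1\}.\tag{17}$$
Fix a schedule and a horizon $T$. Call $t<T$ *early* if $\sum_{s<t}\eta_s\le1/\beta$, and *late* otherwise. Let $S_e$ and $S_l$ be the sums of $\eta_t$ over early and late times.

*Early times.* For $i>k$, the continuous weight has decreased by at most $1/2$. So $w_{t,i}=1$ with probability at least $1/4$, and (17) has mean at least $\alpha/8$.

*Late times.* Suppose $S_l>0$, so that $S_e\ge\max\{1/\beta,\eta_0\}$. Fix distinct $i,j\le k$ and put $D_t=|w^*_{t,i}-w^*_{t,j}|$. The two gradient coordinates differ by $\beta(w_{t,i}-w_{t,j})$. Hence $D_{t+1}=D_t$ if the two signs agree, and $D_{t+1}=|D_t-2\beta\eta_t|$ if they disagree.

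Call $t$ *wide* if $D_t>4\beta\eta_t$. The quantity $V_t=\max\{D_t,2\beta\eta_t\}$ is nonincreasing, and it drops by $2\beta\eta_t$ at each wide disagreement. As $D_0\le2$, the step sizes at wide disagreements sum to at most $V_0/(2\beta)\le S_e$.

For $t\ge1$, the gap $D_t$ is determined before $\xi_{t-1}$ is drawn. That sample shifts both continuous weights by a common amount, uniform on an interval of length $16\beta\eta_{t-1}$. If $t$ is not wide, the conditional probability that zero separates them is at most $D_t/(16\beta\eta_{t-1})\le1/4$.

Combining the wide and non-wide times,
$$\sum_{t\text{ late}}\eta_t\Pr(w_{t,i}\ne w_{t,j})\le S_l/4+S_e .$$
Since $\mathbf E\,w_{t,i}w_{t,j}=1-2\Pr(w_{t,i}\ne w_{t,j})$, averaging over all pairs $i,j\le k$ gives
$$\sum_{t\text{ late}}\eta_t\,\mathbf E\,m(w_t)^2\ge(S_l/2-2S_e)_+ .\tag{18}$$

*Conclusion.* The weighted sum of expected excess losses is at least
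$$\tfrac\alpha8S_e+\tfrac\alpha2(S_l/2-2S_e)_+ .$$
If $S_l\le5S_e$, the first term is at least $\alpha(S_e+S_l)/48$. Otherwise the second term is at least $\alpha S_l/20$, and the total is at least $\alpha(S_e+S_l)/20$. Thus $\mathcal E\ge\alpha/48$, which gives both lower bounds. ∎

**Necessity of early stopping.** The proof of (18) does not use the relation $\beta=\alpha/d$. Take instead $\alpha=\kappa=1/8$ and $\beta=\omega/d$. The same estimates give $G\le d^{-1/2}$ and $\omega_1\le d^{-1/2}+\omega/7\le\omega$.

For any fixed nonincreasing schedule with $\sum_t\eta_t=\infty$, the sum $S_e$ stays bounded while $S_l\to\infty$. By (17) and (18), the weighted average excess loss then has limit inferior at least $\alpha/4=1/32$. On the same problem, stopping as in (11) achieves $22\,\omega^{1/3}$.
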